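# High-Probability Limits of Max-Min Instance Selection for Active LLM-based Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active knowledge distillation (KD) queries a large language model (LLM) on a few instances, whose predictions turn out effective, similar or incorrect. ALKDRec (Du et al. 2025) selects these instances through a max-min game over the *expected* gain, but a student is trained on one realized batch. We determine how far the guarantee can be strengthened to hold with high probability, keeping ALKDRec's additive gain model, in which every query counts. Its configuration has effect counts in ratio 1:5:4 and gains proportional to $\mathrm{rank}^{-\mu}$. For this configuration we prove three results.

1) At the reported $\mu=10$, every one-round policy with at most 1024 queries has nonpositive gain with worst-case probability at least $1/3$. One uniformly random query achieves $2/5$.

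2) With a fixed number $r$ of feedback rounds, the budget threshold for vanishing failure probability is $5^{\mu/r+o(\mu)}$, as the pool and then $\mu$ grow.

3) With one round, failure probability $\delta$ costs $(10e^{1+\gamma}/\pi+o(1))\,5^\mu\ln(1/\delta)$ queries, as the pool, $1/\delta$ and $\mu$ grow in that order. Here $\gamma$ is Euler's constant, and an explicit sampling rule attains the bound.

The second result follows from lower and upper bounds that allow arbitrary positive instance weights.

## Introduction

An LLM can teach a small session-based recommender, but each of its predictions is expensive and some are harmful. Du et al. (2025) model the choice of queries as a game. The learner knows how many of the $N$ instances are effective, similar and incorrect, and an adversary decides which are which. Their policy samples instances in inverse proportion to their gains, up to a factor of $3/2$ and a cutoff rank.

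Two obstacles separate a guarantee on expected gain from a guarantee on the batch that is actually drawn. Firstly, *the expectation can rest on instances that are almost never queried.* With gains $\mathrm{rank}^{-10}$, the policy concentrates on the end of its support. If the $0.4N$ incorrect instances are placed there, a draw avoids them with probability at most about $1.5\cdot0.6^{11}<0.006$. Secondly, *querying high-gain instances more often creates a different risk.* A single incorrect one can outweigh the rest of the batch.

We show that a policy can overcome both obstacles only with a large budget. A batch of $b$ queries is governed by the instances whose weight is within a factor $2b$ of its heaviest member. The adversary can neutralize a set about twice as large as the number of incorrect instances. A reliable policy therefore needs its weight ranges, one per round, to cover more instances than that. We prove that this condition is also essentially sufficient.

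**Contribution.** We give three results for ALKDRec's gain model.

- Theorem 1 gives explicit lower bounds for every one-round policy in ALKDRec's configuration, including its reported budgets.
- Theorems 2 and 3 characterize, up to explicit slack, when a target gain can be secured in $r$ rounds. They allow arbitrary weights. They assume a budget that is a small fraction of the pool, and at least as many similar as incorrect instances.
- Theorem 4 identifies the best one-round failure exponent for ALKDRec's configuration, with its leading constant for large pools and large $\mu$. ALKDRec's own policy has exponent zero (Proposition 1).

## Related Work

**Max-min selection.** Baykal et al. (2023) introduced the game with correct and incorrect predictions and solved its single-query version. Du et al. (2025) added the similar effect and the rank-based gains. Constantinescu and Wattenhofer (2025) solve a batch version in which corrupted items are worth zero, and Hellerstein and Lidbetter (2023) solve a related game over polymatroids. All of these optimize an expectation, which depends only on inclusion probabilities. We know of no earlier bounds on the minimax failure probability in this game. Our results do not use the optimality theorems of Du et al.

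**Importance sampling and large deviations.** Under sampling in inverse proportion to the gains, the realized gain is a multiple of an importance sampling estimate. Chatterjee and Diaconis (2018) show that, for a fixed proposal with concentrated log-likelihood ratio, accurate estimation needs a sample size exponential in a Kullback–Leibler divergence. This is the closest phenomenon we know. Our lower bounds range over all sampling designs, including dependent and adaptive ones, and hold even when only the sign of the sum matters. We use three classical ideas: averaging over hard inputs (Yao 1977), exponential tilting (Chernoff 1952; Dembo and Zeitouni 1998), and the gambler's rule of raising the stake after a loss.

## The Proposed Bounds and Policies

**Problem Definition.** Instances are identified with their ranks $1,\dots,N$ and have weights $w_1\ge\dots\ge w_N>0$. Du et al. set $g_s^{\rm si}=g_s^{\rm in}=g_s^{\rm ef}/2$. We therefore write the gain of instance $s$ as $w_sc_s$, where the *label* $c_s$ is $2$ (effective), $1$ (similar) or $-1$ (incorrect). An *assignment* $c$ uses these labels exactly $k^{\rm ef}$, $k^{\rm si}$ and $m=k^{\rm in}$ times. We assume $k^{\rm si}\ge m\ge1$.

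An *$r$-round policy with budget $b$* queries $r$ disjoint, possibly empty batches of total size at most $b$. It may randomize, and it sees the labels of each batch before choosing the next. Its gain $G$ is the sum of $w_sc_s$ over all queried instances. The assignment is fixed in advance. The *minimax risk* at target $\tau\ge0$ is

$$R_r(b,\tau)=\inf_{\text{policies}}\ \max_c\ \Pr[G\le\tau],\qquad R_r(b)=R_r(b,0).$$

The *standard configuration* has $10\mid N$, $k^{\rm ef}:k^{\rm si}:k^{\rm in}=1:5:4$ and $w_s=s^{-\mu}$. Up to scaling, this is the configuration of Du et al. Its average label is $0.3$, so sampling in proportion to $1/w_s$ has positive expected gain under every assignment.

**Overview.** We first bound the risk of one batch at finite parameters. We then treat arbitrary weights and several rounds. Finally, we compute the optimal one-round exponent. The main text gives sketches, and the Appendix gives complete proofs.

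### Bound the risk of a single batch

**Theorem 1.** In the standard configuration with $\mu\ge4$ and $b\ge1$, we have $R_1(b)\le2/5$ and

$$R_1(b)\ge\begin{cases}1/3,& b\le2^\mu,\\ 1/4,& b\le3^\mu,\\ 1/(2\lceil\log_3\mu\rceil+4),& b\le5^\mu/4.\end{cases}$$

*Proof sketch.* We list a few assignments such that every batch fails on one of them. They make the heaviest member of the batch incorrect and give the following ranks signs that can be reversed. The remaining ranks are too light to matter.

### Characterize the risk by coverage

**Definition 1 (Coverage).** For $\rho\ge1$ and $\omega\ge0$, let $M_r(\rho,\omega)$ be the largest number of instances whose weights are at least $\omega$ and lie in a union of $r$ intervals of the form $[u,\rho u]$.

Coverage below $2m$ forces a risk that does not decay with the budget.

**Theorem 2.** Let $b\le m$ and $K$ be positive integers. If

$$M_r\Big(2b,\frac{\tau}{2b}\Big)+b+\frac{rN}{K}\le2m,$$

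then $R_r(b,\tau)\ge(4K)^{-r}$.

*Proof sketch.* The adversary guesses, to within $N/K$ ranks, the heaviest instance queried by the end of each round. It fills the corresponding weight ranges with slightly unfavorable random signs. It places the surplus good labels so that no answer reveals a guess about a later round.

Coverage above $2m$ permits exponentially small risk.

**Theorem 3.** Let $0<\varepsilon\le1$, $\rho\ge10/\varepsilon$ and $1\le b\le\varepsilon N$. If $M_r(\rho,\omega)\ge2m+\varepsilon N$, then

$$R_r\Big(b,\frac{\varepsilon b\omega}{8r}\Big)\le3r\exp\Big(-\frac{\varepsilon^2b}{1200\,r\rho}\Big).$$

The policy needs only the total gain of each round as feedback.

*Proof sketch.* One of the weight ranges has a positive average label. The policy samples the ranges from lightest to heaviest and stops once it passes the target. The good range repays all earlier losses.

For $b\le\min\{m,\varepsilon N\}$ and $K=\lceil r/\varepsilon\rceil$, the two coverage conditions differ by $O(\varepsilon N)$ instances. Their arguments differ by factors that depend only on $r$, $\varepsilon$ and the desired risk. For rank-based weights this gives a sharp threshold.

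**Corollary 1.** Let $w_s=s^{-\mu}$ and fix the label proportions, with $m=fN$ and $f<1/2$. Fix $r$, $\lambda>1$ and $0<y\le1$. Put $b=\lfloor\lambda^\mu\rfloor$ and $\tau=b(yN)^{-\mu}$. Let $N\to\infty$ and then $\mu\to\infty$.

(a) If $y(1-\lambda^{-r})>2f$, then $R_r(b,\tau)\to0$.

(b) If $y(1-\lambda^{-r})<2f$, then $R_r(b,\tau)$ stays bounded away from zero. When $y=1$, so does $R_r(b)$.

Thus the budget threshold for reliably positive gain is $(1-2f)^{-\mu/r+o(\mu)}$. In the standard configuration it is $5^{\mu/r+o(\mu)}$.

### Maximize the failure exponent

**Definition 2 (Probability $p^\kappa$).** For $\kappa>0$, let

$$p_s^\kappa\ \propto\ \frac1{\sinh\big(5\kappa\,(N/(5s))^\mu\big)},\qquad s=1,\dots,N.$$

The associated policy makes $b$ independent draws from $p^\kappa$ and queries the instances drawn.

This rule behaves like inverse-gain sampling on light instances and suppresses heavy ones exponentially. Its exponent is asymptotically optimal among all one-round policies.

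**Theorem 4.** Consider the standard configuration, and let

$$\kappa^*=\frac{\pi}{10\,e^{1+\gamma}}\approx0.0649.$$

(a) Fix $0<\kappa<\kappa^*$. For all sufficiently large $\mu$ and every $b$, the policy of Definition 2 gives
$$\limsup_{N\to\infty}R_1(b)\le\exp(-\kappa5^{-\mu}b).$$

(b) Fix $\kappa>\kappa^*$. For all sufficiently large $\mu$ and every $b\ge b_0(\mu,\kappa)$,
$$\liminf_{N\to\infty}R_1(b)\ge\exp(-\kappa5^{-\mu}b).$$

*Proof sketch.* We compute how many incorrect labels are needed to keep $\mathbb E e^{-\theta w_sc_s}$ above $\exp(-\kappa5^{-\mu})$ for all $s$. If more than $m$ are needed for some $\theta$, a Chernoff bound gives (a). If fewer suffice for every $\theta$, each batch has a value of $\theta$ at which that bound is essentially attained, which gives (b). The transition occurs at $\kappa^*$.

## Analysis

We use the theorems to answer four research questions. The answers concern the gain model and make no claim about measured recall or ndcg.

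**RQ1: Can a better one-round policy make the reported setting reliable?** No. Du et al. use $\mu=10$ and budgets of 500 or 750. Theorem 1 gives the following bounds.

| Budget at most | Risk of every one-round policy is at least |
|---|---|
| 1,024 | $1/3$ |
| 59,049 | $1/4$ |
| 2,441,406 | $1/10$ |

At the reported budgets, no policy lowers the risk of a single random query by more than $1/15$. The budget in the second row exceeds the size of both of their datasets.

**RQ2: How far is ALKDRec from the optimal exponent?** In the standard configuration, ALKDRec draws from a distribution $p^*$ until it has $b$ distinct instances. This distribution is supported on a prefix $[1,k^*]$. It is proportional to $s^\mu$ up to rank $0.9N$ and to $\frac23s^\mu$ afterwards.

**Proposition 1.** Fix $\mu>0$ and $b$. For any cutoffs $k^*\ge b$, the worst-case risk of ALKDRec as $N\to\infty$ has lower limit at least

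$$1-\exp\Big(-\tfrac12(2/5)^{\mu+1}(2b)^{-1/\mu}\Big).$$

Its risk therefore decays no faster than $b^{-1/\mu}$, whereas Theorem 4(a) gives exponential decay.

**RQ3: How much of the expected gain can be secured?** In the setting of Corollary 1, let $V_b$ be the one-round max-min expected gain. Random balanced signs on the first $2m$ ranks show that $V_b\le2b(2fN)^{-\mu}$. Conversely, take $0<\varepsilon<1-2f$ and $L=\lceil(2f+\varepsilon)N\rceil$. For large $N$, inclusion probabilities proportional to $1/w_s$ on the first $L$ ranks show that $V_b\ge\varepsilon bL^{-\mu}$. Hence $V_b=b(2fN)^{-\mu}e^{o(\mu)}$. Above the budget threshold, Corollary 1 shows that the fraction of $V_b$ obtainable with vanishing risk is $(1-\lambda^{-r})^\mu e^{o(\mu)}$.

**RQ4: Which modeling choices cause the barrier?** The first is steepness, since the logarithm of the threshold is proportional to $\mu/r$. The second is that every queried prediction is used. If incorrect predictions can be recognized and discarded, then $\lceil\ln(1/\delta)/\ln(5/2)\rceil$ uniform queries give positive gain with probability at least $1-\delta$ in the standard configuration.

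## Conclusion

We have bounded how far max-min instance selection can be strengthened from expectation to high probability. At ALKDRec's reported parameters, no one-round policy is much safer than one random query. For large pools and large $\mu$, reliability in $r$ rounds has budget threshold $5^{\mu/r+o(\mu)}$, and an explicit rule attains the optimal one-round exponent to leading order. The exact risk below the threshold remains open, as does the case where the three gains are not proportional across instances.

## Appendix: Detailed Proofs

A run *fails* if its gain is at most the target.

### Proof of Theorem 1

One uniform query fails with probability $2/5$. For the lower bounds, it suffices to list $h$ assignments such that every batch fails on one of them. Averaging then gives risk at least $1/h$.

Put $n=N/5$, so that $m=2n$. For integers $0\le p\le q\le n$, let $\ell=4n+2p-q\le N$. Define two assignments $A^\pm(p,q)$ as follows.

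- The ranks in $(p,q]$ get label $-1$.
- The $2(m-q+p)$ ranks in $(q,\ell]$ are split into halves, labeled $\pm1$ and $\mp1$.
- Among the other $n+q-p$ ranks, the last $n/2$ get label $2$ and the rest get label $1$.

The counts are correct. A batch that avoids $[1,n]$ has opposite gains under $A^+(n,n)$ and $A^-(n,n)$, so it fails on one of them. We include this pair in each list. It remains to treat batches that meet $[1,n]$.

*Case $b\le2^\mu$.* Let $c^0$ be the assignment whose labels are nondecreasing in rank. The ranks up to $2n$ contribute at most $-n^{-\mu}$ in total. Every other rank contributes at most $\max\{(2n)^{-\mu},2(4.5n)^{-\mu}\}=(2n)^{-\mu}$. The batch fails, so three assignments suffice.

*Case $b\le3^\mu$.* Under one of $A^\pm(0,n)$, the ranks in $(n,3n]$ contribute at most zero in total. Those in $[1,n]$ contribute at most $-n^{-\mu}$, and every later rank contributes at most $(3n)^{-\mu}$. Four assignments suffice.

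*Case $b\le5^\mu/4$.* If $n<2\mu$, then $N<10\mu\le3^\mu$, and the previous case applies to every batch. Assume $n\ge2\mu$. A batch whose smallest rank lies in $(p,q]$ satisfies

$$G\le-q^{-\mu}+2b(\ell+1)^{-\mu}\tag{1}$$

under one of $A^\pm(p,q)$.

Let $J=\lceil\log_3\mu\rceil$. Put $d_i=\lceil n/3^i\rceil$ for $0\le i\le J$, and $d_{J+1}=0$. We use the pairs $(p,q)=(n-d_i,n-d_{i+1})$ for $0\le i\le J$, whose intervals cover $[1,n]$.

For $i<J$, the inequality $d_i\le3d_{i+1}$ gives $\ell=5n-2d_i+d_{i+1}\ge5q$. For $i=J$ we have $q=n$ and

$$\ell+1\ge5n-2n/\mu-1\ge5n\big(1-\tfrac1{2\mu}\big).$$

By Bernoulli's inequality, $(\ell+1)^\mu\ge(5q)^\mu/2\ge2bq^\mu$ in both cases. Thus (1) is nonpositive, and $2J+4$ assignments suffice. ∎

### Proof of Theorem 2

**The adversary.** Define

$$W(s)=\{t\ge s:\ w_t\ge\max(w_s,\tau)/(2b)\}.$$

Since the weights are nonincreasing,

$$s\le s'\le t\ \text{ and }\ t\in W(s)\quad\Longrightarrow\quad t\in W(s').\tag{2}$$

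Partition the ranks into at most $K$ cells, each consisting of at most $\lceil N/K\rceil$ consecutive ranks. A *guess* is a sequence $C=(C_1,\dots,C_r)$ of cells in which each cell equals or precedes the previous one. There are at most $K^r$ guesses. Put

$$Z(C)=\bigcup_{j\le r}\ \bigcup_{s\in C_j}W(s).$$

By (2), the inner union exceeds $W(\max C_j)$ by at most $|C_j|-1\le N/K$ ranks. Hence $|Z(C)|\le M_r(2b,\tau/(2b))+rN/K\le2m-b$.

Let $T$ consist of the last $N-2m+b$ ranks outside $Z(C)$, and let $S\supseteq Z(C)$ be its complement. Since $k^{\rm si}\ge m$, we have $|T|\ge k^{\rm ef}$. Give label $2$ to the last $k^{\rm ef}$ ranks of $T$ and label $1$ to its other ranks. On $S$, arrange $m$ labels $-1$ and $m-b$ labels $1$ uniformly at random. This defines a distribution $D_C$ on assignments.

**Answers do not reveal later guesses.** By (2), the set $Z(C)\cap[\min C_j,N]$ depends only on $C_1,\dots,C_j$. Whether $t\in T$, and its label if so, depend only on $Z(C)\cap[t,N]$. For $t\ge\min C_j$, both are therefore determined by $C_1,\dots,C_j$.

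Fix a deterministic policy and run the following experiment. When the policy submits batch $j$, let $C_j$ be the cell of the smallest rank submitted so far, or the last cell if there is none. By the previous paragraph, this determines which members of the batch belong to $T$, and their labels. Answer the other members, in increasing order of rank, by draws without replacement from a single urn. The urn initially holds $m$ labels $-1$ and $m-b$ labels $1$.

A complete transcript that produces the guess $C$ has the same probability in this experiment as under $D_C$. Consequently,

$$\sum_C\Pr_{D_C}[G\le\tau]\ \ge\ \Pr_{\rm experiment}[G\le\tau].\tag{3}$$

**The experiment fails often.** There are at most $b$ draws, so each is $-1$ with conditional probability at least $1/2$. Given the past, the draws of a round can thus be coupled to lie below independent fair signs. With probability at least $1/4$, the first of these signs is $-1$ and the weighted sum of the others is nonpositive.

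So with probability at least $4^{-r}$, the following holds in every round that meets $S$: the queried members of $S$ contribute at most minus their largest weight. Assume this event, and let $\sigma$ be the smallest rank queried.

If nothing is queried, or if $w_\sigma<\tau/(2b)$, then $G\le\tau$. Otherwise $\sigma\in W(\sigma)\subseteq S$, so the members of $S$ contribute at most $-w_\sigma$. Every queried $t\in T$ satisfies $t\ge\sigma$ and $t\notin W(\sigma)$, so it contributes at most $2w_t\le\max(w_\sigma,\tau)/b$. Hence

$$G\le-w_\sigma+\max(w_\sigma,\tau)\le\tau.$$

The sum in (3) is therefore at least $4^{-r}$. Averaging extends this to randomized policies. Some $D_C$, and hence some assignment, has failure probability at least $(4K)^{-r}$. ∎

### Proof of Theorem 3

**Groups.** Take a set of instances attaining $M_r(\rho,\omega)$. Repeatedly let $u_j$ be $\rho$ times its smallest remaining weight, and remove the group $W_j$ of remaining instances with weight at most $u_j$. Successive minima differ by a factor greater than $\rho$, so no interval $[u,\rho u]$ contains two of them. There are thus at most $r$ groups. Moreover, $u_{j+1}>\rho u_j$ and $u_j\ge\rho\omega$.

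Discard the groups with fewer than $\varepsilon N/(2r)$ members. At least $2m+\varepsilon N/2$ instances remain. Under any assignment their labels sum to at least $\varepsilon N/2$, so some remaining group has average label $\bar c_j\ge\varepsilon/2$.

**Policy.** Put $\nu=b/(2r\rho)$. For each remaining group, draw a batch $B_j$ in advance by including each $s\in W_j$ independently with probability

$$q_s=\frac{\nu u_j}{|W_j|\,w_s}\le\frac{\nu\rho}{|W_j|}\le\frac b{\varepsilon N}\le1.$$

Query these batches in increasing order of $j$. Stop when the total gain exceeds $\tau=\varepsilon\nu\rho\omega/4=\varepsilon b\omega/(8r)$, or when the next batch has more than $b/r$ members. The budget is always respected.

**Analysis.** Since $\mathbb E|B_j|\le b/(2r)$, Chernoff's inequality gives $\Pr[|B_j|>b/r]\le e^{-b/(6r)}$.

Let $G_j$ be the gain of $B_j$. Then $G_j/u_j$ has mean $\nu\bar c_j$ and variance at most $4\nu$. Its independent centered summands are bounded by $2$. Bernstein's inequality gives

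$$\Pr\big[|G_j/u_j-\nu\bar c_j|\ge\varepsilon\nu/8\big]\le2\exp\Big(-\frac{(\varepsilon\nu/8)^2}{8\nu+\varepsilon\nu/6}\Big)\le2e^{-\varepsilon^2\nu/600}.$$

Except with probability $3re^{-\varepsilon^2\nu/600}$, none of these events occurs. Suppose so, and take $j$ with $\bar c_j\ge\varepsilon/2$. Either the policy has already passed the target, or its gain after $B_j$ exceeds

$$\frac38\varepsilon\nu u_j-\frac98\nu\sum_{i<j}u_i\ \ge\ \nu u_j\Big(\frac{3\varepsilon}8-\frac9{8(\rho-1)}\Big)\ \ge\ \frac{\varepsilon\nu u_j}4\ \ge\ \tau.\qquad∎$$

### Proof of Corollary 1

A weight interval of ratio $\lambda^\mu$ is a rank interval of ratio $\lambda$. A union of $r$ such intervals has measure at most $r\ln\lambda$ under $dx/x$. Because $1/x$ decreases, its length inside $(0,yN]$ is at most that of $[\lambda^{-r}yN,yN]$, which is itself such a union. Counting integers gives

$$M_r\big(\lambda^\mu,(yN)^{-\mu}\big)=yN(1-\lambda^{-r})+O(r).$$

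Any weight floor below $N^{-\mu}$ gives the same coverage as $y=1$.

For (a), choose $y'<y$, $1<\lambda'<\lambda$ and $\varepsilon>0$ with $y'(1-\lambda'^{-r})>2f+\varepsilon$. Apply Theorem 3 with $\rho=\lambda'^\mu$ and $\omega=(y'N)^{-\mu}$. For large $\mu$, we have $\rho\ge10/\varepsilon$ and the target of that theorem exceeds $\tau$. Also $b/\rho\to\infty$, so the risk tends to zero.

For (b), note that $(2b)^{1/\mu}\to\lambda$ and $\tau/(2b)=(2^{1/\mu}yN)^{-\mu}$. So there is a fixed $\varepsilon>0$ such that $M_r(2b,\tau/(2b))+b\le(2f-\varepsilon)N$ for large $\mu$ and then large $N$. When $y=1$, this also holds with target zero. Apply Theorem 2 with $K=\lceil r/\varepsilon\rceil$. ∎

### Proof of Theorem 4

Rescale the weights to $w_s=(N/s)^\mu\ge1$, which leaves the risk unchanged. Put $I=\kappa5^{-\mu}$ and $z=e^{-I}$. For $a\in\{1,2\}$ and $v\ge0$, let $\mathcal L_a(v)$ be the law on $\{-1,a\}$ that gives $-1$ probability

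$$\varphi_a(v)=\frac{(z-e^{-av})_+}{e^v-e^{-av}},\qquad\varphi_a(0)=0.$$

This is the least probability for which $\mathbb Ee^{-vc}\ge z$. We have

$$\varphi_a(v)=0\ \text{ for }v\le I/a,\qquad\varphi_a(v)\le e^{-v},\qquad\varphi_a(v)\le\frac a{a+1}.\tag{4}$$

The last bound follows from Jensen's inequality applied to the mean-zero law on $\{-1,a\}$. Define

$$\Phi(\theta)=\int_0^1\varphi_1(\theta x^{-\mu})\,dx.$$

**Lemma 1.** For fixed $\kappa$ and $\mu\to\infty$, both $\Phi(5I)$ and $\sup_{\theta\ge0}\Phi(\theta)$ equal

$$\frac25+\frac{\ln(\kappa^*/\kappa)+o(1)}{10\mu}.$$

*Proof.* Write $x_0=\theta^{1/\mu}$ and $v=(x_0/x)^\mu$. For $\theta\le I$, a change of scale shows that $\Phi(\theta)$ is proportional to $x_0$, so $\Phi(\theta)\le\Phi(I)$. For $x_0\ge1/2$, splitting the integral at $x=0.4$ and using (4) gives $\Phi(\theta)\le0.3+o(1)$.

It remains to treat $I\le\theta\le2^{-\mu}$, and the error terms below are uniform on this range. Here

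$$\varphi_1(v)=\frac1{e^v+1}-\frac{1-z}{2\sinh v}.$$

Let $\psi(v)=1/(e^v+1)-\frac12\mathbf 1_{v<1}$ and $\beta=\int_0^\infty\psi(v)\,dv/v$. The function $\psi$ is $O(v)$ near zero and decays exponentially. Substitution and dominated convergence give

$$\int_0^1\frac{dx}{e^v+1}=\frac{1-x_0}2+\frac{x_0}\mu\int_\theta^\infty\psi(v)v^{-1-1/\mu}\,dv=\frac{1-x_0}2+\frac{x_0\beta+o(1)}\mu.$$

Put $\eta=I/\theta\in(0,1]$. Since $1/\sinh v=1/v+O(1)$ on $(0,\infty)$,

$$\int_0^1\frac{1-z}{2\sinh v}\,dx=\frac{1-z}{2(\mu+1)\theta}+O(I)=\frac{\eta+o(1)}{2\mu}.$$

Substituting $x_0=\frac15(\kappa/\eta)^{1/\mu}$ and using $e^u\ge1+u$, we obtain

$$\begin{aligned}2\Phi(\theta)&=1-\frac15\exp\Big(\frac{\ln(\kappa/\eta)-2\beta}\mu\Big)-\frac{\eta+o(1)}\mu\\&\le\frac45+\frac{2\beta-\ln\kappa+\ln\eta-5\eta+o(1)}{5\mu}.\end{aligned}$$

For fixed $\eta$, the second line is an equality up to its error term. The function $\ln\eta-5\eta$ has maximum $-\ln(5e)$, attained at $\eta=1/5$, that is, at $\theta=5I$.

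Finally, we use the classical identity

$$\int_0^\infty\frac{v^{u-1}}{e^v+1}\,dv=\Gamma(u)(1-2^{1-u})\zeta(u)\qquad(0<u<1).$$

We have $\Gamma(u)=1/u-\gamma+O(u)$, $\zeta(0)=-\frac12$ and $\zeta'(0)=-\frac12\ln2\pi$. The right side is therefore $\frac1{2u}+\frac12(\ln\frac\pi2-\gamma)+O(u)$. Subtracting $\frac12\int_0^1v^{u-1}dv$ and letting $u\to0$ gives $2\beta=\ln\frac\pi2-\gamma$. Thus $e^{2\beta}/(5e)=\kappa^*$. ∎

**Part (a).** Let $v_s=5Iw_s>I$ and $H=\sum_s1/\sinh v_s$, so that $p_s^\kappa=1/(H\sinh v_s)$. For large $\mu$, Lemma 1 gives $\Phi(5I)>2/5$. Hence $\sum_s\varphi_1(v_s)\ge m$ for large $N$. For every assignment,

$$\sum_sp_s^\kappa e^{-v_sc_s}\le\sum_sp_s^\kappa e^{-v_s}+\frac{2m}H=z-\frac2H\Big(\sum_s\varphi_1(v_s)-m\Big)\le z.$$

By Markov's inequality, the gains of $b$ independent draws have nonpositive sum with probability at most $z^b$. For fixed $\mu$ and $\kappa$ we have $\max_sp_s^\kappa=O(1/N)$. The probability of a repeated draw therefore tends to zero as $N\to\infty$. This proves (a).

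**Part (b).** It suffices to prove the lower bound $z^be^{-o(b)}$ for every $\kappa>\kappa^*$, since we may then apply it with a slightly smaller $\kappa$.

*Step 1: a family of adversaries.* Let $t(\theta)$ equal $1$ for $\theta\le0.12^\mu$, equal $0$ for $\theta\ge0.13^\mu$, and be linear in between. Put $t_s=1$ for $s\le0.11N$ and $t_s=t(\theta)$ otherwise. Under $P_\theta$, the labels are independent, and $c_s$ has law

$$t_s\mathcal L_2(v_s)+(1-t_s)\mathcal L_1(v_s),\qquad v_s=\theta w_s.$$

Thus $\mathbb Ee^{-v_sc_s}\ge z$. We claim that, for large $\mu$ and every $\theta\ge0$, the limiting fraction of labels $-1$ is below $0.4$ and that of labels $2$ is above $0.1$. Write $x_0=\theta^{1/\mu}$ and $x=s/N$.

- Suppose $x_0\le0.13$. By (4), the probability of $-1$ vanishes for $x\ge(5+o(1))x_0$ and is always at most $2/3$. Its integral over $[0,x_0]$ is at most $x_0/(\mu+1)$, because $e^{-v}\le1/v$. The fraction of labels $-1$ is at most $\frac23\cdot4\cdot0.13+o(1)<0.4$.
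- Suppose $x_0\ge0.13$. That fraction is at most $\Phi(\theta)+\exp(-(13/11)^\mu)$, which is below $0.4$ by Lemma 1.
- If $x_0\le0.12$, every label is $-1$ or $2$, so the fraction of labels $2$ exceeds $0.6$. Otherwise that fraction is at least $0.11\big(1-\exp(-(12/11)^\mu)\big)>0.1$.

Fix such a $\mu$. Constants below may depend on $\mu$ and $\kappa$, but not on $N$ or the batch. For each fixed $\theta$, with probability tending to one as $N\to\infty$, there are at most $m$ labels $-1$ and at least $k^{\rm ef}$ labels $2$. We can then lower some labels to obtain the exact counts, which cannot increase the gain of any batch. On the exceptional event, use an arbitrary assignment. Call the resulting distribution $\widetilde P_\theta$.

*Step 2: batches with a very heavy member.* Let $c^0$ again have nondecreasing labels. The empty batch fails under $c^0$. So does any batch containing a weight of at least $2bw_m=2b(5/2)^\mu$. Consider any other batch $B$. Its weights lie in $[1,O(b)]$.

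*Step 3: choosing $\theta$.* Let $Q_\theta$ be the law of the labels on $B$ with density proportional to $e^{-\theta G}$ relative to $P_\theta$. Its coordinates are independent. The masses of $-1$, $1$ and $2$ at coordinate $s$ are proportional to

$$\big(t_s\varphi_2+(1-t_s)\varphi_1\big)e^{v_s},\qquad(1-t_s)(1-\varphi_1)e^{-v_s},\qquad t_s(1-\varphi_2)e^{-2v_s},$$

where each $\varphi_a$ is evaluated at $v_s$. These three numbers sum to at least $z$, so

$$Q_\theta(c_s\ne-1)\le e^{-v_s}/z.\tag{5}$$

They are also bounded Lipschitz functions of $(v_s,t_s)$. Indeed,
$$\varphi_a(v)e^v=\frac{(z-e^{-av})_+}{1-e^{-(a+1)v}},$$
and the numerator vanishes near $v=0$.

Let $F(\theta)=\sum_{s\in B}v_s\,\mathbb E_{Q_\theta}c_s$. On $[0,2b]$ we have $w_s=O(b)$ and $v_s=O(b^2)$, so $F$ is $O(b^4)$-Lipschitz. Also $F(0)=0$, and (5) gives $F(2b)\le-b$ for large $b$.

There is thus a grid $\Theta\subset[0,2b]$ of $O(b^5)$ points, containing both endpoints and independent of $B$ and $N$, on which consecutive values of $F$ differ by at most one. At some $\theta\in\Theta$,

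$$-b^{2/3}-1\le F(\theta)\le-b^{2/3}.$$

*Step 4: changing measure.* By (5),

$$\operatorname{Var}_{Q_\theta}(\theta G)\le\sum_{s\in B}v_s^2\,\mathbb E_{Q_\theta}(c_s+1)^2\le\sum_{s\in B}\frac{9v_s^2e^{-v_s}}z\le\frac{5b}z.$$

For large $b$, Chebyshev's inequality gives $Q_\theta(-2b^{2/3}\le\theta G\le0)\ge1/2$. Therefore

$$P_\theta(G\le0)=\Big(\prod_{s\in B}\mathbb E_{P_\theta}e^{-v_sc_s}\Big)\,\mathbb E_{Q_\theta}\big[e^{\theta G}\mathbf 1_{G\le0}\big]\ge\tfrac12z^be^{-2b^{2/3}}.$$

Let the adversary choose uniformly among $c^0$ and the distributions $\widetilde P_\theta$ with $\theta\in\Theta$. Every batch then fails with probability at least

$$\frac{z^be^{-2b^{2/3}}}{2(|\Theta|+1)}-o(1)\qquad(N\to\infty),$$

where the error term is uniform over batches. Averaging over the policy gives $\liminf_NR_1(b)\ge z^be^{-o(b)}$. ∎

### Proof of Proposition 1

Let $x=\frac25(2b)^{-1/\mu}$. Every rank up to $xN$ has weight at least $2bw_m$, so a batch containing such a rank fails under $c^0$.

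If $k^*\le xN$, these ranks have $p^*$-mass one. Otherwise their mass is at least

$$\frac{\sum_{s\le xN}s^\mu}{\sum_{s\le N}s^\mu}=x^{\mu+1}+o(1).$$

ALKDRec's batch contains its first $b$ independent draws. Its risk is therefore at least $1-\exp(-bx^{\mu+1})-o(1)$, and $bx^{\mu+1}=\frac12(2/5)^{\mu+1}(2b)^{-1/\mu}$. ∎
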